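# Strong convergence of averaging algorithms with bounded memory for nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone CQ algorithm of Su, Shang and Wang produces a Cauchy sequence by retaining all its earlier constraints. We ask how much of the past must be retained by *averaging algorithms*, which form new points only by applying the mapping and taking convex combinations of stored points. In every separable uniformly convex Banach space, and for every $\varepsilon\in(0,1)$, we give a randomized Krasnoselskii iteration that stores two points and a list of integers. For each nonexpansive mapping with a fixed point, it converges strongly with probability at least $1-\varepsilon$. We then prove that probability one cannot be attained. On a bounded closed convex subset of $\ell_2$ with the uniformly convex norm $\|x\|_2+\kappa|x_1|$, $\kappa>0$, no averaging algorithm storing boundedly many points makes its evaluation points converge strongly to a fixed point almost surely for every nonexpansive mapping. This holds even for adaptive and random coefficients. Arbitrarily slowly growing storage suffices for a deterministic algorithm.

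*2020 Mathematics Subject Classification.* Primary 47J26; Secondary 47H09, 46B20.

*Key words and phrases.* Nonexpansive mapping, uniformly convex space, monotone CQ method, randomized iteration, memory lower bound.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a closed convex set $C$, and suppose that it has a fixed point. Genel and Lindenstrauss [1] showed that Krasnoselskii's iteration $x_{n+1}=\frac12(x_n+Tx_n)$ can fail to converge in norm, even in a Hilbert space. For related examples see Hundal [2] and Bauschke and Tung [3]. There are two standard remedies.

The first, due to Halpern [4] in 1967, keeps the starting point as an anchor:
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Tx_n. \tag{1.1}$$
The work of Reich [5] and of Shioji and Takahashi [6] gives the following result.

**Theorem 1.1 (RST).** *Let $C$ be a closed convex subset of a uniformly smooth Banach space, and let $T:C\to C$ be nonexpansive with a fixed point. If $\alpha_n=1/(n+2)$, then (1.1) converges strongly to a fixed point of $T$.*

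Adaptive choices of $\alpha_n$ in Hilbert spaces were studied by He, Xu, Dong and Mei [7].

The second remedy is the CQ method of Nakajo and Takahashi [8], which Matsushita and Takahashi [9] extended to relatively nonexpansive mappings in 2005. Let $J$ be the duality mapping, put $\phi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2$, and let $\Pi_Kx$ minimize $\phi(\cdot,x)$ on $K$. The simplest form of the method is
$$\begin{cases}
C_n=\{z\in D_n:\phi(z,Tx_n)\le\phi(z,x_n)\},\\
Q_n=\{z\in D_n:\langle x_n-z,Jx_0-Jx_n\rangle\ge0\},\\
x_{n+1}=\Pi_{C_n\cap Q_n}x_0,
\end{cases} \tag{1.2}$$
with $D_n=C$. In 2008, Su, Shang and Wang [10] studied the *monotone* version, in which $D_0=C$ and $D_{n+1}=C_n\cap Q_n$. A special case of their theorem reads as follows.

**Theorem 1.2 (SSW).** *Let $C$ be a closed convex subset of a uniformly convex and uniformly smooth Banach space. Let $T:C\to C$ be continuous and relatively nonexpansive, with nonempty fixed point set $F(T)$. Then the monotone version of (1.2) converges strongly to $\Pi_{F(T)}x_0$.*

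Since no constraint is discarded, they can prove directly that the iterates form a Cauchy sequence. Bauschke, Chen and Wang [11] used an argument of this kind for quasi-nonexpansive mappings without demiclosedness.

Outside Hilbert spaces, a nonexpansive mapping need not be relatively nonexpansive. The hybrid method of [12] does treat nonexpansive mappings, but it assumes smoothness and projects onto closed convex hulls of whole sets of approximate fixed points. This leads to the following question. For a nonexpansive mapping in a general uniformly convex space, must a strongly convergent iteration retain more and more of its past, as the monotone CQ method does?

We answer this question for averaging algorithms, measuring memory by the number of stored points.

(1) In every separable uniformly convex space, two stored points give strong convergence with probability at least $1-\varepsilon$ (Theorem 3.1). This is the number stored by (1.1), and no smoothness is needed. The algorithm also keeps a list of integers and computes distances to prescribed finite-dimensional subspaces.

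(2) For some uniformly convex norms arbitrarily close to a Hilbert norm, no bounded number of stored points gives probability one (Theorem 3.2). Thus no adaptive or random choice of parameters or restarts makes the Mann, Ishikawa or Halpern iteration almost surely strongly convergent in all uniformly convex spaces (Corollary 3.3).

(3) Arbitrarily slowly growing storage gives a deterministic strongly convergent algorithm in every uniformly convex space (Proposition 3.4).

The main results are (1) and (2). Statement (3) adapts the Cauchy argument of [10] and shows that (2) is sharp. The lower bound concerns convergence of the whole sequence of evaluation points, and its norms are not smooth. It does not cover algorithms that extrapolate or project.

Our proof of (2) borrows the slow rotation through coordinate planes from [1, 2], and the principle of a resisting oracle from Nemirovsky and Yudin [13]. Memory lower bounds of a different, quantitative kind are known in finite-dimensional convex optimization [14].

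## 2. Preliminaries

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. A mapping $T:C\to C$ is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and $\|Tx-p\|\le\|x-p\|$ for all $x\in C$ and $p\in F(T)$. We say that $I-T$ is *demiclosed at zero* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ imply $Tu=u$.

**Definition 2.1.** An *averaging algorithm* starts with $M_0=\{x_0\}\subset C$. At step $n$ it chooses
$$x_n\in\operatorname{conv}M_n,$$
evaluates $Tx_n$ exactly, and chooses a nonempty finite set
$$M_{n+1}\subset\operatorname{conv}(M_n\cup\{Tx_n\}).$$
Each choice may depend arbitrarily on all values of $T$ obtained so far, and on a random seed whose law does not depend on $T$. For each $T$, we assume that $x_n$ and a listing of $M_n$ are measurable functions of the seed. The *memory* at step $n$ is the cardinality $|M_n|$.

The algorithm is *universal* for $(C,x_0)$ if, for every nonexpansive $T:C\to C$ with a fixed point, $\{x_n\}$ almost surely converges strongly to a fixed point of $T$.

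In this model a discarded point may still influence the choice of coefficients. It is only unavailable as a term of a convex combination.

**Definition 2.2.** The space $E$ has an *edge* if it contains a vector $e$ and a subspace $H$ isometric to $\ell_2$ such that, for $s\in\mathbb R$ and $y\in H$, the norm $\|se+y\|$ depends only on $|s|$ and $\|y\|$, and
$$\|se+y\|\ge|s|+\|y\|. \tag{2.1}$$

**Remark 2.3.** Let $\kappa>0$. The space $\ell_2$ with the norm $\|x\|_2+\kappa|x_1|$ has an edge: take $e=(1/\kappa,0,0,\dots)$ and $H=\{x:x_1=0\}$. So does $L_p[0,1]$, $1<p<\infty$, with the norm $\|f\|_p+\kappa\|f\|_1$. Here take $e=(2/\kappa)\mathbf 1_{[0,1/2]}$, and let $H$ be the closed span of independent standard Gaussian variables on $(1/2,1]$, extended by zero.

Both norms are uniformly convex, since each is the sum of a uniformly convex norm and a continuous seminorm. The first also satisfies Opial's condition.

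We use three lemmas.

**Lemma 2.4.** *Let $E$ be uniformly convex and let $R,r>0$. There is $c(R,r)>0$ such that*
$$\Big\|\frac{u+v}2-p\Big\|\le\|u-p\|-c(R,r)$$
*whenever $\|v-p\|\le\|u-p\|\le R$ and $\|u-v\|\ge r$.*

*Proof.* The hypotheses force $r/2\le\|u-p\|\le R$. For $r\le2R$, take $c(R,r)=(r/2)\delta_E(r/R)$, where $\delta_E$ is the modulus of convexity. □

**Lemma 2.5 (Browder [15, 16]).** *Let $E$ be uniformly convex and let $T:C\to C$ be nonexpansive. Then $I-T$ is demiclosed at zero. If $C$ is bounded, then $T$ has a fixed point.*

The last lemma is a version of the constructions in [1, 2]. Let $f_0,f_1,\dots$ be an orthonormal basis of $\ell_2$.

**Lemma 2.6.** *There are closed convex cones $K_1\supset K_2\supset\cdots$ in $\ell_2$, with metric projections $P_j$, such that the vectors $w_0=f_0$, $w_j=P_jw_{j-1}$ satisfy*
$$w_j\rightharpoonup0,\qquad \tfrac23\le\|w_j\|\le1.$$

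*Proof.* For each $k\ge0$, divide the quarter circle from $f_k$ to $f_{k+1}$ into $2^{k+3}$ equal arcs. List the division points in order as $u_0,u_1,\dots$. Then $u_j\rightharpoonup0$. Let $\theta_j$ be the angle between $u_{j-1}$ and $u_j$, and let $K_j$ be the closed convex cone generated by $\{u_l:l\ge j\}$.

Write $u_j=(\cos a)f_k+(\sin a)f_{k+1}$ with $0<a\le\pi/2$. The vector
$$u_{j-1}-(\cos\theta_j)u_j=(\sin\theta_j)\big((\sin a)f_k-(\cos a)f_{k+1}\big)$$
is orthogonal to $u_j$ and has nonpositive inner product with every $u_l$, $l\ge j$. Hence $P_ju_{j-1}=(\cos\theta_j)u_j$, and $w_j=\big(\prod_{l\le j}\cos\theta_l\big)u_j$. Finally,
$$\prod_l\cos\theta_l\ge1-\tfrac12\sum_l\theta_l^2=1-\frac{\pi^2}{32}>\frac23. \qquad □$$

## 3. Main results

We begin with the algorithm that stores two points. Let $E$ be separable. Fix finite-dimensional subspaces $X_1\subset X_2\subset\cdots$ with dense union, and fix $\varepsilon\in(0,1)$. Put
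$$S=\tfrac12(I+T),\qquad r_j=2^{-j}\quad(j\ge1).$$
The algorithm holds the current iterate and at most one earlier iterate $z$, called the *checkpoint*. It also uses integers $m_j$, initially equal to $1$. At the start there is no checkpoint. Step $n$ consists of two operations, in this order.

**(a)** If there is no checkpoint, look for the least $j\in\{1,\dots,n\}$ with
$$\operatorname{dist}(x_n,X_{m_j})>3r_j.$$
If there is such a $j$, call this step a *trial of level $j$*. Increase $m_j$ until $\operatorname{dist}(x_n,X_{m_j})\le r_j$. Using a fresh coin, *accept* the trial with probability $\varepsilon2^{-j}$. On acceptance, store $z=x_n$ as a checkpoint of level $j$.

**(b)** Put
$$x_{n+1}=\begin{cases}
\frac12(z+Sx_n),&\text{if a checkpoint $z$ of level $j$ is held and }\|Sx_n-z\|>r_j,\\
Sx_n,&\text{otherwise}.
\end{cases} \tag{3.1}$$
In the first case, discard the checkpoint.

This is an averaging algorithm with $|M_n|\le2$. In the first space of Remark 2.3, one can take $X_m$ to be spanned by the first $m$ unit vectors. The distances in (a) are then Euclidean norms of tails.

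**Theorem 3.1.** *Let $E$ be separable and uniformly convex, and let $T:C\to C$ be quasi-nonexpansive with $I-T$ demiclosed at zero. For every $x_0\in C$, the sequence (3.1) converges strongly to a fixed point of $T$ with probability at least $1-\varepsilon$. In particular, this holds for every nonexpansive $T$ with a fixed point.*

*Proof.* Call $n$ *free* if no checkpoint is held at the beginning of step $n$. Both $S$ and the formation of midpoints preserve balls centred at fixed points. Therefore
$$\|x_l-q\|\le\|x_n-q\|\qquad(n\text{ free},\ l\ge n,\ q\in F(T)). \tag{3.2}$$
Fix $p\in F(T)$ and $R>\|x_0-p\|$.

We first show that, almost surely, each level has finitely many trials. Suppose that a checkpoint $z$ of level $j$ is discarded at step $n$. Then $Sx_n=S^kz$ for some $k\ge1$, so Lemma 2.4 gives
$$\|x_{n+1}-p\|\le\|z-p\|-c(R,r_j).$$
By (3.2), at most $1+R/c(R,r_j)$ trials of level $j$ are accepted. Whether a step is a trial of level $j$ is decided before its coin is tossed. The expected number of accepted trials of level $j$ is thus $\varepsilon2^{-j}$ times the expected number of all trials of that level. Hence the latter expectation is finite.

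Next, call a trial of level $j$ at step $n$ *bad* if some fixed point lies within distance $r_j$ of $x_n$. After a bad trial, (3.2) gives $\|x_l-x_n\|\le2r_j$ for all $l\ge n$. With the updated value of $m_j$, we then have $\operatorname{dist}(x_l,X_{m_j})\le3r_j$, so no further trial of level $j$ occurs. Each level therefore has at most one bad trial. Badness is also decided before the coin is tossed, and consequently
$$\mathbb P(\text{some bad trial is accepted})\le\sum_{j\ge1}\varepsilon2^{-j}=\varepsilon. \tag{3.3}$$

Suppose that a checkpoint $z$ of level $j$ is never discarded. Then $\|S^kz-z\|\le r_j$ for all $k$. Since $\|S^kz-p\|$ is nonincreasing, Lemma 2.4 gives $S^kz-TS^kz\to0$. By reflexivity and demiclosedness, $\{S^kz\}$ has a weak cluster point in $F(T)$, and this point is within distance $r_j$ of $z$. So the checkpoint came from a bad trial.

It follows that, with probability at least $1-\varepsilon$, there are infinitely many free indices and each level has finitely many trials. Consider such an outcome. For each $j$, the integer $m_j$ is eventually constant, and $\operatorname{dist}(x_n,X_{m_j})\le3r_j$ for all large free $n$. The bounded set $\{x_n:n\text{ free}\}$ is therefore totally bounded.

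If $n<n'$ are consecutive free indices, then $x_{n'}$ equals either $Sx_n$ or $\frac12(x_n+S^kx_n)$ with $k\ge1$. In both cases,
$$\|x_{n'}-p\|\le\tfrac12\|x_n-p\|+\tfrac12\|Sx_n-p\|.$$
The numbers $\|x_n-p\|$ converge along the free indices, so $\|x_n-p\|-\|Sx_n-p\|\to0$ along them. By Lemma 2.4, so does $\|x_n-Tx_n\|$. Hence a subsequence with free indices converges strongly to some $q\in F(T)$. By (3.2), the whole sequence converges to $q$. The last assertion follows from Lemma 2.5. □

We now show that no averaging algorithm with bounded memory can remove the exceptional probability.

**Theorem 3.2.** *Let $E$ have an edge. There are a weakly compact convex set $C\subset E$ and a point $x_0\in C$ with the following property. For every averaging algorithm that is universal for $(C,x_0)$, there is a nonexpansive $T:C\to C$ with a fixed point such that*
$$\mathbb P\Big(\liminf_{n\to\infty}|M_n|\ge k\Big)>0\qquad\text{for every }k.$$
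*If the algorithm is deterministic, then $|M_n|\to\infty$ for this $T$.*

The mappings in the proof halve one coordinate $s$, so a stored point with large $s$ may be thought of as old. The edge allows $T$ to record the use of old points, and convergence forces this record to stay small. A slow rotation then defeats the algorithm unless it also keeps a point of intermediate age. Repeating the argument produces arbitrarily many stored points.

*Proof.* **Step 1. The mappings.** Write $H$ as an orthogonal sum of copies $H_1,H_2,\dots$ of $\ell_2$, and put $c_i=2^{-i}/6$. Let $C$ consist of the points
$$z=se+\sum_{i\ge1}c_iy^i,\qquad 0\le s\le1,\quad y^i\in H_i,\quad\|y^i\|\le3-2s.$$
We write $s(z)$ and $y^i(z)$ for these coordinates. The set $C$ is bounded, closed and convex in the reflexive space $\mathbb Re\oplus H$. Let $x_0$ have coordinates $s=1$ and $y^i=f_0$ for every $i$.

A *rule* is a mapping $A:[0,1]\times\{y\in\ell_2:\|y\|\le3\}\to\ell_2$ satisfying
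$$\|A(s,y)-A(s',y')\|\le\|y-y'\|+3|s-s'|,\qquad\|A(s,y)\|\le\|y\|+s. \tag{3.4}$$
The *trivial* rule is $A(s,y)=y$. An *instance* is a sequence $\mathbf A=(A_i)$ of rules. It defines a mapping $T$ by
$$s(Tz)=s(z)/2,\qquad y^i(Tz)=A_i(s(z),y^i(z)).$$
The second inequality in (3.4) gives $T(C)\subset C$.

To see that $T$ is nonexpansive, put $\psi(\sigma,t)=\|\sigma e+th\|$ for a unit vector $h\in H$. This norm on $\mathbb R^2$ is even in $t$, and hence nondecreasing in $t\ge0$. Given $z,z'\in C$, let $\sigma=|s(z)-s(z')|$ and let $t$ be the distance between their $H$-components. By (3.4), the $H$-components of $Tz$ and $Tz'$ are at distance at most $t+\sigma/2$. Using (2.1), we obtain
$$\|Tz-Tz'\|\le\psi(\sigma/2,t+\sigma/2)\le\tfrac12\psi(\sigma,t)+\tfrac12\psi(0,t+\sigma)\le\psi(\sigma,t)=\|z-z'\|.$$
Lemma 2.5, applied to $C\cap H$, shows that $T$ has a fixed point. Every fixed point has $s=0$.

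Fix a universal algorithm. Write $\mathbf A\equiv_N\mathbf B$ if $A_i(s,\cdot)=B_i(s,\cdot)$ for all $i$ and all $s\ge2^{-N}$. We shall use three facts.

**(F1)** If $\mathbf A\equiv_N\mathbf B$, then for every seed the two runs have the same $M_n$, $x_n$ and $Tx_n$ for $n\le N$. Indeed, $s\ge2^{-n}$ on $\operatorname{conv}M_n$, by induction.

**(F2)** If $N_j$ increases strictly and $\mathbf A^{j+1}\equiv_{N_j}\mathbf A^j$, there is a *limit instance* $\mathbf A$ with $\mathbf A\equiv_{N_j}\mathbf A^j$ for all $j$. Its rules are determined for $s>0$, satisfy (3.4) there, and extend to $s=0$ by continuity.

**(F3)** For each $n$, let $\mathcal E_n$ be a measurable condition on the objects $M_l,x_l,Tx_l$ with $l\le n$. If $\mathbb P(\mathcal E_n\text{ holds for all }n)\ge a$ for all but finitely many $\mathbf A^j$, then the same bound holds for the limit instance. This follows from (F1) and continuity of measure.

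Call an instance *simple* if all but finitely many of its rules are trivial. For simple $\mathbf A$, define the *cell*
$$[\mathbf A]_N=\{\mathbf B\text{ simple}:\ \mathbf B\equiv_N\mathbf A,\ \ B_i=A_i\text{ for }i\le N\}.$$
If $\mathbf B\in[\mathbf A]_N$ and $N'\ge N$, then $[\mathbf B]_{N'}\subset[\mathbf A]_N$.

**Step 2. Stabilization.** *Let $\mathcal F$ be a nonempty family of instances, and let $\gamma,\beta>0$. There are $\mathbf A\in\mathcal F$ and $N$ such that*
$$\mathbb P\Big(\sup_{n\ge N}\|x_n-x_N\|>\gamma\Big)\le\beta \tag{3.5}$$
*for every $\mathbf B\in\mathcal F$ with $\mathbf B\equiv_N\mathbf A$.*

Suppose not. Starting from any $\mathbf A^1\in\mathcal F$ and any $N_1$, we can choose $\mathbf A^{j+1}\in\mathcal F$ and $N_{j+1}>N_j$ such that $\mathbf A^{j+1}\equiv_{N_j}\mathbf A^j$ and, for $\mathbf A^{j+1}$,
$$\mathbb P\Big(\max_{N_j\le n\le N_{j+1}}\|x_n-x_{N_j}\|>\gamma\Big)>\beta.$$
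By (F1), all these inequalities hold for the limit instance. This contradicts almost sure convergence.

**Step 3. A conserved functional.** *Let $\mathcal U$ be a cell and let $\gamma,\beta>0$. There are a cell $\mathcal V\subset\mathcal U$, an integer $N$ and a continuous linear functional $\Phi$ on $\mathbb Re\oplus H$ such that, for every instance in $\mathcal V$,*
$$\Phi(z)\ge s(z)\quad\text{for all seeds, all }n\text{ and all }z\in M_n, \tag{3.6}$$
$$\mathbb P\big(\Phi(Tx_n)=\Phi(x_n)\le\gamma\text{ for all }n\ge N\big)\ge1-2\beta. \tag{3.7}$$

Write $\mathcal U=[\mathbf A]_L$ and choose $i>L$ with $A_i$ trivial. Let $\mathcal F$ consist of the instances in $\mathcal U$ whose $i$th rule has the form $y+G(s)$, where $G$ takes values in the span of finitely many basis vectors. For such a rule, (3.4) says that $G$ is $3$-Lipschitz and $\|G(s)\|\le s$. The family $\mathcal F$ contains $\mathbf A$.

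Apply Step 2 to $\mathcal F$ with threshold $c_i\gamma$, obtaining $\mathbf B$ and $N_1$. Write $B_i(s,y)=y+G(s)$, and choose $m\ge1$ with $f_m$ orthogonal to all values of $G$. Put $L'=\max(L,N_1,i)$ and $\rho=2^{-L'}$. Define
$$G'(s)=sf_m\quad(0\le s\le\rho/2),\qquad G'(s)=G(s)\quad(\rho\le s\le1),$$
and interpolate affinely on $[\rho/2,\rho]$. Then $G'$ is $3$-Lipschitz and $\|G'(s)\|\le s$. Replace the $i$th rule of $\mathbf B$ by $y+G'(s)$, call the resulting instance $\mathbf B'$, and put $\mathcal W=[\mathbf B']_{L'}$. Every member of $\mathcal W$ belongs to $\mathcal F$ and is $\equiv_{N_1}\mathbf B$.

Let $v(z)=\langle y^i(z),f_m\rangle$. We have $v(x_0)=0$. For an instance in $\mathcal W$, we also have $v(Tz)\ge v(z)$, with equality when $s(z)\ge\rho$. Thus $v\ge0$ on every $M_n$, and $v(x_n)=0$ for $n\le N_1$. By (2.1), $c_i|v(z)-v(z')|\le\|z-z'\|$. Hence, with probability at least $1-\beta$,
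$$v(x_n)\le\gamma\quad\text{for all }n.$$

Apply Step 2 again, now to $\mathcal W$ with threshold $\min(\rho,\gamma)/4$. This gives an integer $N$ and a cell $\mathcal V\subset\mathcal W$ on which the corresponding bound (3.5) holds. Since $s(x_n)\to0$ almost surely, every instance in $\mathcal V$ satisfies, with probability at least $1-\beta$,
$$s(x_n)\le\tfrac12\min(\rho,\gamma)\quad\text{for all }n\ge N.$$

Set $\Phi=s+v/2$. If $s(z)\le\rho/2$, then $v(Tz)=v(z)+s(z)$, so $\Phi(Tz)=\Phi(z)$. This proves (3.6) and (3.7).

**Step 4. Rotating rules.** Take $K_j,P_j,w_j$ from Lemma 2.6, and let $I_j$ be the segment $[w_{j-1},w_j]$. Given $\rho_1,\dots,\rho_j\in(0,1]$, define
$$R_j(s,y)=y+\sum_{l=1}^j2^{-l}(\rho_l-s)_+(P_ly-y).$$
Let $R_0$ be trivial. For fixed $s$, the mapping $R_j(s,\cdot)$ is a convex combination of the identity and $P_1,\dots,P_j$. It is therefore nonexpansive and fixes $0$. Since $\|P_ly-y\|\le\|y\|\le3$, it follows that $R_j$ is a rule.

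For $l<j$, the projection $P_l$ fixes $I_j$ pointwise, while $P_j(I_j)=\{w_j\}$. Hence $R_j(s,\cdot)$ maps $I_j$ into itself and fixes $w_j$. Consequently,
$$\operatorname{dist}(R_j(s,y),I_j)\le\operatorname{dist}(y,I_j),\qquad\|R_j(s,y)-w_j\|\le\|y-w_j\|. \tag{3.8}$$

Define $a_j\in(0,1)$ by $2^{-a_j}=1-2^{-j-1}\rho_j$. We claim that, if the $i$th rule of an instance is $R_j$, then every stored point $z$ satisfies
$$\|y^i(z)\|\le1,\qquad\operatorname{dist}(y^i(z),K_j)\le\big(4s(z)/\rho_j\big)^{a_j}. \tag{3.9}$$
These inequalities define a convex subset of $C$ containing $x_0$, so it suffices to show that $T$ preserves them. The first is clearly preserved. Since the cones are nested and the distance to $K_j$ is convex,
$$\operatorname{dist}(R_j(s,y),K_j)\le\big(1-2^{-j}(\rho_j-s)_+\big)\operatorname{dist}(y,K_j).$$
If $s\le\rho_j/2$, the factor on the right is at most $2^{-a_j}$, as required. If $s>\rho_j/2$, the second bound in (3.9) at $Tz$ exceeds $1$, and it follows from the first bound. This proves the claim.

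**Step 5. Forcing one more stored point.** Given numbers $1=\delta_0>\delta_1>\dots>\delta_k>0$, call a set *$k$-complete* if, for each $l=1,\dots,k$, it contains a point with $\delta_l\le s<\delta_{l-1}$. Such a set has at least $k$ elements.

We construct the numbers $\delta_k$, decreasing cells $\mathcal U_k$, integers $L_k$ and numbers $p_k>0$ such that every instance in $\mathcal U_k$ satisfies
$$\mathbb P(M_n\text{ is $k$-complete for all }n\ge L_k)\ge p_k. \tag{3.10}$$
For $k=0$, take any cell, $L_0=0$ and $p_0=1$.

Suppose that the construction has reached $k$ and cannot be continued. Put $\delta=\delta_k$ and $\beta=p_k/4$. Apply Step 3 to $\mathcal U_k$ with $\gamma=\delta/16$, obtaining $\mathcal V=[\mathbf A^0]_L$, $N$ and $\Phi$. Choose $i>L$ with $A_i^0$ trivial, and put $N_0=\max(L,N,L_k,i)$.

We recursively choose instances $\mathbf A^j\in\mathcal V$ with $i$th rule $R_j$, and increasing integers $N_j$. Given $\mathbf A^{j-1}$ and $N_{j-1}$, set $\rho_j=2^{-N_{j-1}}$. Let $\mathbf B^j$ be obtained from $\mathbf A^{j-1}$ by changing its $i$th rule to $R_j$. Then $\mathbf B^j\equiv_{N_{j-1}}\mathbf A^{j-1}$, and $\mathbf B^j\in\mathcal V$ because $i>L$. Choose $\eta_j\in(0,\delta)$ such that
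$$(4\eta_j/\rho_j)^{a_j}\le2^{-j-3}. \tag{3.11}$$

Let $\mathcal E_{j,n}$ be the event that $M_n$ is $k$-complete and contains a point with $\eta_j\le s<\delta$. The infimum of
$$\mathbb P(\mathcal E_{j,n}\text{ holds for all }n\ge N_{j-1})$$
over the cell $[\mathbf B^j]_{N_{j-1}}\subset\mathcal V$ must be zero. Otherwise this cell and $\delta_{k+1}=\eta_j$ would continue the construction. Hence there are $\mathbf A^j\in[\mathbf B^j]_{N_{j-1}}$ and $N_j>N_{j-1}$ for which
$$\mathbb P(\mathcal E_{j,n}\text{ holds whenever }N_{j-1}\le n<N_j)<\beta2^{-j}. \tag{3.12}$$
The $i$th rule of $\mathbf A^j$ is $R_j$, since $N_{j-1}\ge i$. This completes the recursion.

Consider the limit instance of the $\mathbf A^j$. Its run agrees with that of $\mathbf A^j$ through step $N_j$. By (F1) and (F3), it satisfies (3.6), (3.7), (3.10) and every inequality (3.12). Thus, with probability at least $p_k-3\beta>0$, both of the following hold:

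(i) $\Phi(Tx_n)=\Phi(x_n)\le\delta/16$ for all $n\ge N_0$.

(ii) For every $j\ge1$ there is $n_j\in[N_{j-1},N_j)$ such that each point of $M_{n_j}$ has $s<\eta_j$ or $s\ge\delta$.

Fix such an outcome. Write $y=y^i$ and $b_j=\sum_{l=1}^j2^{-l-3}<1/8$. We prove by induction that
$$\|y(z)-w_j\|\le\frac2\delta\Phi(z)+b_j\qquad(z\in\operatorname{conv}M_{N_j}). \tag{3.13}$$
For $j=0$, we have $y(z)=w_0$ because $A_i^0$ is trivial, and $\Phi(z)\ge0$ by (3.6).

Assume (3.13) for $j-1$, and consider the convex functions
$$g(z)=\operatorname{dist}(y(z),I_j)-\frac2\delta\Phi(z),\qquad
\tilde g(z)=\|y(z)-w_j\|-\frac2\delta\Phi(z).$$
By (3.8) and (i), neither function is larger at $Tx_n$ than at $x_n$ when $N_{j-1}\le n<N_j$. Their maxima over $\operatorname{conv}M_n$ are therefore nonincreasing for $N_{j-1}\le n\le N_j$. Since $w_{j-1}\in I_j$, the induction hypothesis gives $g\le b_{j-1}$ on $M_{n_j}$.

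Let $z\in M_{n_j}$. If $s(z)\ge\delta$, then (3.6) and (3.9) give
$$\|y(z)-w_j\|\le2\le\frac2\delta\Phi(z).$$
Otherwise $s(z)<\eta_j$, by (ii). Using (3.9), (3.11) and $P_j(I_j)=\{w_j\}$, we find
$$\|y(z)-w_j\|\le\|y(z)-P_jy(z)\|+\|P_jy(z)-w_j\|\le2^{-j-3}+\operatorname{dist}(y(z),I_j).$$
In both cases $\tilde g(z)\le b_j$. This bound persists up to step $N_j$, which proves (3.13).

By (3.13) and (i),
$$\|y(x_{N_j})-w_j\|\le\tfrac14\qquad\text{for all }j.$$
Suppose that $y(x_n)$ converges strongly to some $y^*$. Since $w_j\rightharpoonup0$, we get $\|y^*\|\le1/4$, and hence $\limsup_j\|w_j\|\le1/2$. This contradicts Lemma 2.6. So $\{x_n\}$ diverges with positive probability, contrary to universality. The construction therefore continues for every $k$.

**Step 6. Conclusion.** Shrinking each cell as it is chosen, we may write $\mathcal U_k=[\mathbf D^k]_{d_k}$ with $d_k$ strictly increasing. By (F3), the limit instance of the $\mathbf D^k$ satisfies (3.10) for every $k$. Its mapping $T$ has the asserted property. For a deterministic algorithm, every event of positive probability is certain, so $|M_n|\to\infty$. □

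Since Theorem 3.2 concerns the lower limit of the memory, it also applies to restarted methods with arbitrarily large inner computations.

**Corollary 3.3.** *Let $E,C,x_0$ be as in Theorem 3.2, and fix $k\ge1$. Consider an iteration*
$$u_0=x_0,\qquad u_{n+1}=\alpha_nu_0+(1-\alpha_n)W_n,\qquad\alpha_n\in[0,1].$$
*Here $W_n$ is obtained from the last $k$ iterates (all iterates, if there are fewer) by finitely many applications of $T$ and convex combinations. The coefficients and the computations may be adaptive and random as in Definition 2.1. Then, for some nonexpansive $T:C\to C$ with a fixed point, $\{u_n\}$ fails with positive probability to converge strongly to a fixed point.*

*Proof.* Insert an evaluation of $Tu_n$ in each round, and list all evaluations in order. This gives an averaging algorithm whose memory is at most $k+1$ at the end of every round. If $u_n\to p\in F(T)$, every evaluation point of round $n$ lies within distance $\max_{n-k<l\le n}\|u_l-p\|$ of $p$, so these points converge to $p$ as well. If the corollary failed, the algorithm would be universal with $\liminf_n|M_n|\le k+1$. This contradicts Theorem 3.2. □

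Finally, no rate of growth can be added to Theorem 3.2. As in the monotone CQ method, keeping enough earlier iterates forces the Cauchy property without any use of the weak topology.

**Proposition 3.4.** *Let $E$ be uniformly convex, and let $\mu(n)$ be a nondecreasing sequence of positive integers tending to infinity. There is a deterministic averaging algorithm with $|M_n|\le\mu(n)+1$ that converges strongly to a fixed point of every continuous quasi-nonexpansive $T:C\to C$.*

*Proof.* At step $n$, hold $x_n$ and checkpoints $z_1,\dots,z_{\mu(n)}$. A newly available checkpoint is set equal to $x_n$. If $\|Sx_n-z_j\|\le r_j$ for all $j\le\mu(n)$, put $x_{n+1}=Sx_n$. Otherwise take the least $j$ for which this fails, put
$$x_{n+1}=\tfrac12(z_j+Sx_n),$$
and replace every $z_l$ with $l\ge j$ by $x_{n+1}$. Call this a *reset of level $j$*.

Fix $p\in F(T)$ and $R>\|x_0-p\|$. The inequalities
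$$R\ge\|z_1-p\|\ge\dots\ge\|z_{\mu(n)}-p\|\ge\|x_n-p\|$$
are preserved at every step. By Lemma 2.4, a reset of level $j$ lowers $\|z_j-p\|$ by at least $c(R,r_j)$. Resets of higher levels leave $z_j$ unchanged. By induction on $j$, each level has finitely many resets.

Consider the last assignment to $z_j$. At that moment, the current iterate and all existing checkpoints of higher index equal $z_j$. From then on, every $Sx_n$ lies in the closed ball of radius $r_j$ about $z_j$. By convexity, so do all subsequent iterates and all checkpoints of higher index. Since $j$ is arbitrary, $\{x_n\}$ is Cauchy and $x_n-Sx_n\to0$. By continuity, its limit is a fixed point. □

**Remark 3.5.** Apply these results to $\ell_2$ with the norm $\|x\|_2+\kappa|x_1|$. For $\kappa=0$, Halpern's deterministic iteration is universal with two stored points. For every $\kappa>0$, two points achieve any prescribed success probability below one, but no bounded number achieves probability one on the set of Theorem 3.2. The Kadec–Klee property, Opial's condition and the demiclosedness principle all hold in this space, so they do not remove the need for growing memory. We do not know whether every smooth uniformly convex space admits a universal averaging algorithm with bounded memory.
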